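\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\id}{\mathbb{I}}
\newcommand{\mc}{\mathcal}
\newcommand{\mb}{\mathbf}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\herm}{herm}

\begin{document}
\title{Multi-shot shadow estimation with polynomially many fixed circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multi-shot shadow estimation saves measurement settings by running each sampled circuit many times. Its guarantees hold with high probability over the circuits, for a state and observables chosen independently of them. Here we remove the sampling. We construct deterministically a list of $M=\poly(n)\,\epsilon^{-4}$ ancilla-free $n$-qubit circuits, each with $\poly(n)$ gates, that works for all states and all observables at once. With $K$ shots per circuit, every observable with traceless part $O_0$ has a linear estimator with bias at most $\epsilon\|O_0\|_2$ and variance $\mc O(\|O_0\|_2^2/(MK))$. Up to a constant, this is the variance obtained with a fresh random Clifford circuit in every shot, and it has no cross-shadow-norm term. The bias cannot be removed, since any such list needs $M=\Omega(\min\{\epsilon^{-2},2^n\})$. The main tool is an explicit uncertainty relation for polynomially many efficiently implementable bases. The result is asymptotic: the constants are large, the circuits contain non-Clifford gates, and the classical post-processing takes time exponential in $n$.
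\end{abstract}

\section{Introduction}

Shadow estimation with random Clifford measurements predicts $L$ observables of bounded Frobenius norm, to error $\epsilon$, from $\mc O(\epsilon^{-2}\log L)$ copies of an $n$-qubit state \cite{HKP}. Each copy is measured with a new circuit. Loading a circuit usually costs far more than repeating it, so Zhou and Liu \cite{ZL} studied the protocol in which $M$ circuits are sampled and each is run $K$ times. They identified a part of the variance, governed by the cross-shadow-norm, that does not decay with $K$. For Clifford measurements they found no clear gain from repetition, and Helsen and Walter \cite{HW} proved this for stabilizer fidelities.

The cross term can be suppressed by non-Clifford gates \cite{HW,CZ}, or by a classical prediction of the outcomes \cite{CRM,CK}. These guarantees are still probabilistic in the circuits. They need not cover a state or an observable that depends on the sampled circuits, as happens when earlier data steer the next experiment. One would prefer a short list of circuits that is compiled once and is then valid for every state and every observable.

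The known fixed lists are long. Exactly unbiased estimation in dimension $D=2^n$ needs at least $D+1$ bases, a number attained by mutually unbiased bases \cite{ZLZ}. Yang, Chen and Zhu \cite{YCZ} recently showed that $\Theta(D^2)$ bases are necessary and sufficient for the standard unbiased estimator to have optimal worst-case variance. Derandomized shadows \cite{HKP21} are tailored to prescribed Pauli observables. A few Haar-random bases have strong uniform properties \cite{HLSW,Vor}, but need exponentially many gates. A single circuit can be informationally complete only with at least $n$ ancilla qubits, as in Ref.~\cite{WZ}.

In this work, we show that a relative bias of $\epsilon$ reduces the number of circuits from $\Theta(4^n)$ to $\poly(n)\,\epsilon^{-4}$, while the variance stays within a constant factor of the Clifford value. The circuits are explicit, have polynomial size and use no ancillas. We are not aware of an earlier proof, even a nonconstructive one, that such a list of efficient circuits exists. A list of $\poly(n)\,r^2$ circuits also gives tomography of all states of rank at most $r$, with a number of copies that is optimal for nonadaptive single-copy measurements. We do not obtain efficient classical post-processing, and the constants are far from practical.

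The proof rests on an uncertainty relation. Fawzi, Hayden and Sen \cite{FHS}, building on Indyk \cite{Indyk}, constructed efficient bases in which every state gives nearly uniform outcomes. With polynomially many bases their guarantee covers a constant fraction of the qubits, and covering almost all qubits takes $n^{\mc O(\log n)}$ bases. For optimal variance we need a constant part of the probability to be spread over a constant fraction of \emph{all} $2^n$ outcomes. Iterative constructions treat about $\log n$ scales of sparsity, and lose some probability at each of them \cite{Indyk,FHS,GLR}. We keep these losses from accumulating, by using circuits that flatten a sparse vector in a way that the later, smaller-scale circuits cannot undo.

\section{Multi-shot shadow estimation with a fixed list}

We write $O_0=O-\tr(O)\id/D$. The norms $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ of a matrix are the trace, Frobenius and operator norms. A list may contain repetitions, and an average over a list is uniform. An object is \emph{explicit} if a deterministic algorithm produces it in time polynomial in $n$, and in $1/\epsilon$ where this applies.

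For independently sampled circuits, the variance found in Ref.~\cite{ZL} is
\begin{equation}\label{eq:ZL}
\frac1M\Big[\frac1K\Gamma_1(\rho,O_0)+\Big(1-\frac1K\Big)\Gamma_2(\rho,O_0)-\tr(O_0\rho)^2\Big].
\end{equation}
The maxima of $\Gamma_1$ and $\Gamma_2$ over states are the squared shadow-norm and cross-shadow-norm. The part that survives as $K\to\infty$ comes from sampling the circuits. For a fixed list it becomes a systematic error, which we require to be small for every state.

\begin{definition}\label{def:list}
A list of unitaries $U_1,\dots,U_M$ is an $(\epsilon,C)$-shadow list if, for every observable $O$, there are real functions $h_j$ on $\{0,1\}^n$ such that the operators $H_j=\sum_{\mb b}h_j(\mb b)U_j^\dagger\ket{\mb b}\bra{\mb b}U_j$ satisfy
\begin{equation}\label{eq:list}
\|\E_jH_j-O_0\|_\infty\le\epsilon\|O_0\|_2,\qquad
\|\E_jH_j^2\|_\infty\le C\|O_0\|_2^2,\qquad
\|H_j\|_\infty\le \frac C\epsilon\|O_0\|_2 .
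\end{equation}
\end{definition}

The functions $h_j$ depend on the observable but not on the state. They are used as in Algorithm~\ref{algo}.

\begin{algorithm}[H]
\caption{Multi-shot shadow estimation with a fixed list}\label{algo}
\begin{algorithmic}[1]
\Require A shadow list $U_1,\dots,U_M$ and $MK$ copies of $\rho$.
\For{$j=1$ \textbf{to} $M$}
\State Apply $U_j$ to each of $K$ copies and record the outcomes $\mb b^{(j,1)},\dots,\mb b^{(j,K)}$.
\EndFor
\State For a requested $O$, return $\hat O=\tr(O)/D+(MK)^{-1}\sum_{j,i}h_j(\mb b^{(j,i)})$.
\end{algorithmic}
\end{algorithm}

The main result of this work is the following.

\begin{theorem}\label{th:main}
There is an absolute constant $C$ such that, for all $n\ge1$ and $0<\epsilon<1$, there is an explicit $(\epsilon,C)$-shadow list with
\begin{equation}
M\le\poly(n)\,\epsilon^{-4}.
\end{equation}
Each member is an ancilla-free circuit of $\poly(n)$ gates, taken from a fixed finite set of gates on at most four qubits.
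\end{theorem}

\begin{corollary}\label{co:var}
For this list, every state $\rho$ and every observable $O$,
\begin{equation}\label{eq:var}
|\E\hat O-\tr(O\rho)|\le\epsilon\|O_0\|_2,\qquad
\mathrm{Var}(\hat O)\le\frac{C\|O_0\|_2^2}{MK}.
\end{equation}
Any $L$ observables with $\|O_0\|_2\le1$, chosen independently of the current outcomes, are all estimated within $2\epsilon$ with probability at least $1-\delta$, once the total number of shots is at least $4C\epsilon^{-2}\ln(2L/\delta)$.
\end{corollary}

This is the rate of Ref.~\cite{HKP}. Algorithm~\ref{algo} takes at least $M$ shots. When fewer are wanted, one can choose an index uniformly for each shot, and the same bounds hold with $MK$ replaced by the number of shots. Some polynomial dependence of $M$ on $1/\epsilon$ is necessary.

\begin{prop}\label{prop:lower}
For any $C$, every $(\epsilon,C)$-shadow list has $M\ge\min\{D,\lceil 1/(2\epsilon^2)\rceil-1\}$.
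\end{prop}

For states of low rank, the bias does not limit the final accuracy.

\begin{corollary}\label{co:tomo}
For $1\le r\le D$, take the list of Theorem~\ref{th:main} with $\epsilon=1/(6\sqrt r)$, so that $M\le\poly(n)\,r^2$. For every $0<\zeta<1$, its data determine any state of rank at most $r$ to trace-norm error $\zeta$, with probability at least $0.99$, from $\mc O(r^2D/\zeta^2)$ copies.
\end{corollary}

This number of copies is optimal for nonadaptive single-copy measurements \cite{Haah}. Cho and Kim \cite{CK} obtain a better dependence of $M$ on $r$ with random shallow circuits, with high probability for each given state. The list here is valid for all states and does not depend on $\zeta$. The last three statements are proved in Appendix~\ref{app:stat}.

\section{From an uncertainty relation to the estimator}

In this section, we derive Theorem~\ref{th:main} from the uncertainty relation. The \emph{density} of a set $T$ of basis states is its size divided by the dimension. We write $\Pi_T$ for the projector onto its span, and $\bar\Pi_T=\id-\Pi_T$.

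\begin{theorem}\label{th:UR}
There is an absolute constant $\gamma>0$ and, for every $n$, an explicit list $\mc V$ of $\poly(n)$ ancilla-free $n$-qubit circuits of size $\poly(n)$ with the following property. If each unitary $V\in\mc V$ is assigned a set $T_V$ of density at most $1/32$, then
\begin{equation}\label{eq:UR}
\E_V\,V^\dagger\bar\Pi_{T_V}V\succeq\gamma\,\id .
\end{equation}
\end{theorem}

Theorem~\ref{th:UR} lets us reduce to matrices whose weight is spread over their rows and columns. The entries of such a matrix can be sampled along an expander, as in deterministic matrix completion \cite{HSS}. A list $\mc A\subseteq\F_2^m$ is \emph{$\lambda$-biased} if every nontrivial character has mean at most $\lambda$ in modulus on it. Explicit lists of size $\mc O((m/\lambda)^2)$ are known \cite{AGHP}.

\begin{lemma}\label{le:sample}
Let $d=2^m$, let $\mc A\subseteq\F_2^m$ be $\lambda$-biased, and let $\eta>0$. Suppose all rows and columns of $Y\in\mathbb C^{d\times d}$ have norm at most $d^{-1/2}$. Then there are a matrix $\Delta$ and matrices $Z_a=\sum_xz_{a,x}\ket x\bra{x+a}$, for $a\in\mc A$, such that
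\begin{equation}
\|\Delta\|_2\le\frac{2\lambda}{\eta^2},\quad
\|Y-\Delta-\E_aZ_a\|_\infty\le\eta+\frac\lambda\eta,\quad
\E_aZ_aZ_a^\dagger\preceq2\id,\quad \E_aZ_a^\dagger Z_a\preceq2\id .
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:sample}. We measure the sampled entries by interfering pairs of basis states, as in the shadow overlap of Ref.~\cite{HPS}. We then iterate on the residual, following the truncation method for Kashin representations \cite{LV}.

\begin{proof}[Proof of Theorem~\ref{th:main}]
\emph{The circuits.} Put $d=D/2$, $\eta=\gamma^2\epsilon/256$ and $\lambda=\gamma^2\eta^2/200$. Let $\mc V$ be the list of Theorem~\ref{th:UR} on $n-1$ qubits, and let $\mc A\subseteq\F_2^{n-1}$ be $\lambda$-biased. Both are trivial if $n=1$. A $\frac12$-biased list in $\F_2^{2n}$, with its zeros deleted, gives a list $\mc P$ of $\mc O(n^2)$ Pauli operators. Every non-identity Pauli operator anticommutes with at least a quarter of $\mc P$. Choose Clifford circuits $C_P$ with $C_PPC_P^\dagger=\sigma_z\otimes\id$. Our list consists of
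\begin{equation}\label{eq:circuits}
U=(J\otimes\id)\big(\ket0\bra0\otimes V+\ket1\bra1\otimes\mathsf t_aV'\big)C_P
\end{equation}
for all $P\in\mc P$, $V,V'\in\mc V$ and $a\in\mc A$, and two choices of $J$. Here $\mathsf t_a\ket x=\ket{x+a}$, and $J$ is a single-qubit Clifford gate taking either $\sigma_x$ or $\sigma_y$ to $\sigma_z$. Thus $M\le\poly(n)\epsilon^{-4}$.

\emph{One round.} Let $X$ be traceless and Hermitian with $\|X\|_2=1$. Write $\herm(Y)=\ket0\bra1\otimes Y+\ket1\bra0\otimes Y^\dagger$. Let $B_P$ be the upper right $d\times d$ block of $C_PXC_P^\dagger$. Then $C_P^\dagger\herm(B_P)C_P$ is the part of $X$ that anticommutes with $P$. Hence $2\|B_P\|_2^2\le1$ and $\E_P\,2\|B_P\|_2^2\ge1/4$.

For $W=(V\oplus V')C_P$, obtain $Y_W$ from $VB_PV'^\dagger$ by setting to zero the rows and columns of squared norm greater than $16/d$. These form sets of density at most $1/32$. For fixed $P$, the set of rows depends only on $V$, and the set of columns only on $V'$. Applying Eq.~\eqref{eq:UR} on each side gives
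\begin{equation}
\E_W\|\herm(Y_W)\|_2^2\ge\gamma^2\,\E_P\,2\|B_P\|_2^2\ge\gamma^2/4.
\end{equation}
The matrix $\herm(Y_W)$ is $WXW^\dagger$ with some entries set to zero. By convexity and Pythagoras' theorem,
\begin{equation}\label{eq:contract}
\|X-\E_WW^\dagger\herm(Y_W)W\|_2\le\sqrt{1-\gamma^2/4}\le1-\gamma^2/8.
\end{equation}

Apply Lemma~\ref{le:sample} to $Y_W/4$, and multiply the resulting matrices by $4$. The controlled translation in Eq.~\eqref{eq:circuits} turns $\herm(Z_a)$ into
\begin{equation}
\sum_x\mathrm{Re}(z_{a,x})\,\sigma_x\otimes\ket x\bra x-\sum_x\mathrm{Im}(z_{a,x})\,\sigma_y\otimes\ket x\bra x .
\end{equation}
Each choice of $J$ diagonalizes one of the two terms. Define $H_U$ to be twice that term, in the original frame. The averages of $H_U$ and $H_U^2$ over $J$ are $W^\dagger\herm(Z_a)W$ and $2W^\dagger(Z_aZ_a^\dagger\oplus Z_a^\dagger Z_a)W$. Add the terms $\herm(\Delta)$ to the residual in Eq.~\eqref{eq:contract}. Each has Frobenius norm at most $8\sqrt2\lambda/\eta^2\le\gamma^2/16$. We get a traceless Hermitian $X'$ with
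\begin{equation}
\|X'\|_2\le1-\gamma^2/16,\qquad
\|X-X'-\E_UH_U\|_\infty\le8\eta,\qquad
\|\E_UH_U^2\|_\infty^{1/2}\le8 .
\end{equation}

\emph{Iteration.} Start from $O_0$, repeat the round on the rescaled residual, and add the resulting $H_U$. The quantity $\|\E_UH_U^2\|_\infty^{1/2}$ obeys the triangle inequality, since it is the norm of the block column $(H_U/\sqrt M)_U$. Summing the geometric series gives an error of at most $\epsilon\|O_0\|_2/2$ in operator norm. It also gives $\|\E_UH_U^2\|_\infty\le C\|O_0\|_2^2/2$, where $C=2(128/\gamma^2)^2$.

Finally, set to zero all values with $|h_U(\mb b)|>\theta:=C\|O_0\|_2/\epsilon$. The removed part of $H_U$ lies between $-H_U^2/\theta$ and $H_U^2/\theta$. This adds at most $\epsilon\|O_0\|_2/2$ to the error, and proves Eq.~\eqref{eq:list}.
\end{proof}

Up to a constant factor in $\epsilon$, the iteration can be stopped after $\mc O(\log(2/\epsilon))$ rounds. Each round is dense linear algebra in dimension $D$.

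\section{Flattening circuits at a single scale}\label{sec:single}

In this section and the next, we construct the list of Theorem~\ref{th:UR}. We take $n$ larger than an absolute constant. The remaining values are treated in Appendix~\ref{app:UR}.

Let $Q=2^\ell$ be the least power of $4$ with $Q\ge(2n)^{10}$, and put $N=\lfloor(n-3)/\ell\rfloor$. We work on $N\ell$ qubits, whose basis states are points of $\F_Q^N$. The coordinates of a point are called symbols. For $e=(\alpha_i,\beta_i)_{i=1}^m\in\F_Q^{2m}$, define a sum of $m$ geometric progressions by
\begin{equation}
g_m(e)_j=\sum_{i=1}^m\alpha_i\beta_i^{\,j},\qquad j=1,\dots,N.
\end{equation}
It has two properties that we need.
\begin{itemize}
\item[(G1)] For uniform $e$, the restriction of $g_m(e)$ to any set of positions is $(N/Q)^m$-biased. Indeed, as in Ref.~\cite{AGHP}, the mean of the character indexed by $\xi\ne0$ is $\Pr_\beta[\sum_j\xi_j\beta^j=0]^m$.
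\item[(G2)] If $g_m(e)$ vanishes at $m$ consecutive positions, it vanishes everywhere. This follows from the Vandermonde determinant, after merging equal $\beta_i$ and dropping zero ones.
\end{itemize}

\begin{definition}
A unitary $G$ has width at most $s$ if it commutes with all translations supported on positions greater than $s$, and if $\braket{x+u|G|x}\neq0$ implies that $u$ agrees with some $g_s(e)$ on those positions.
\end{definition}

We call such a $u$ a \emph{displacement} of $G$. There are at most $Q^{3s}$ displacements. The width of a product is at most the sum of the widths. A unitary of small width can still act on all the qubits.

The following proposition flattens vectors supported on a set of density $Q^{-k}$, apart from a much smaller exceptional set. The flatness survives further circuits of small width.

\begin{prop}\label{prop:single}
There are absolute integers $C_1$ and $k_0\ge160$ such that the following holds for $k_0\le k\le N$ and $s=\lfloor k/160\rfloor$. There are explicit unitaries $R_1,\dots,R_{C_1}$ of width at most $C_1k$, and every set $S$ of density at most $Q^{-k}$ has a partition $S^{(1)},\dots,S^{(C_1)}$ with this property. Fix $i$ and any finite distribution of pairs $(G,T)$, where $G$ has width at most $s$ and $T$ has density at most $\tau$. Then there is $X^{(i)}\subseteq S^{(i)}$ of density at most $Q^{-k-2s}$ such that
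\begin{equation}\label{eq:single}
\E_{(G,T)}\|\Pi_TGR_i\phi\|^2\le36\sqrt\tau\,\|\phi\|^2
\end{equation}
for all vectors $\phi$ supported on $S^{(i)}\setminus X^{(i)}$.
\end{prop}

To prove it, we first move the sparsity into one register. Call a set \emph{$h$-light} on a register if at most $h$ of its points share the same content outside that register.

\begin{lemma}\label{le:split}
For $k_0\le k\le N$, there are $\mc O(1)$ explicit permutations $\pi_i$ of $\F_Q^N$, of width $\mc O(k)$, with the following property. Every set of density at most $Q^{-k}$ has a partition into sets $S^{(i)}$ such that $\pi_i(S^{(i)})$ is $Q^{k/320}$-light on the first $k$ symbols.
\end{lemma}

This is a nearly lossless form of a somewhere condenser \cite{BKSSW}. Its proof iterates Zuckerman's point--line construction \cite{Zuck}. Sum-product estimates and expanders were combined for the related problem of Euclidean sections in Ref.~\cite{GLR}.

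\begin{lemma}\label{le:flat}
Let $160\le k\le N$ and $s=\lfloor k/160\rfloor$, and let $A$ be the register of positions $s+1,\dots,k$. There is an explicit unitary $R$ of width at most $2k$ with the following property. Let $S$ be $Q^s$-light on $A$, and take a distribution of pairs $(G,T)$ as in Proposition~\ref{prop:single}. Then, after removing from $S$ a set of density at most $Q^{-k-2s}$, every $\phi$ supported on the remainder satisfies $\E\|\Pi_TGR\phi\|^2\le36\sqrt\tau\|\phi\|^2$.
\end{lemma}

The unitary $R$ records the history of each basis state in nearly orthogonal states of a part of $A$. The probabilities outside $A$ are then bounded by those of a classical random walk, which we make rapidly mixing. A convolution with a multiplicative character finally flattens $A$ itself. Both lemmas are proved in Appendix~\ref{app:single}. Since $k/320\le s$, Proposition~\ref{prop:single} follows with $R_i=R\pi_i$, padding with identities and empty pieces if necessary.

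\section{Combining the scales}

Proposition~\ref{prop:single} treats one scale $k$, and a vector can have weight at any of about $\log n$ scales. Choosing one scale at random would lose a factor growing with $n$. We instead sweep through the scales from large to small. At each step we apply a flattening circuit with a small constant probability. That circuit may concentrate other parts of the vector, so we then move back up by a constant factor. The sweep lasts $\mc O(\log n)$ steps, and therefore has polynomially many possible histories.

\begin{prop}\label{prop:all}
There are absolute constants $k_*$ and $\gamma_0>0$, and an explicit list of $\poly(n)$ unitaries, such that $\E_VV^\dagger\bar\Pi_{T_V}V\succeq\gamma_0\id$ for all sets $T_V$ of density at most $\tau=Q^{-k_*}$. Each member is a product of $\mc O(\log n)$ unitaries from Proposition~\ref{prop:single}.
\end{prop}

\begin{proof}
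\emph{The list.} Put $k_*=\max\{2k_0,400\}$, and let $p$ be the reciprocal of a large constant integer. Let $t_*=\mc O(\log n)$ be the least integer with $0.999^{t_*}(N+1)\le1/2$. We define a tree whose nodes have integer scales. The root has scale $N+1$. A node of scale at most $k_*$ is a \emph{finished} leaf. Any other node at depth $t_*$ is an \emph{unfinished} leaf. Each remaining node $\nu$, of scale $k$, has the following children.
\begin{itemize}
\item One child $\nu^-$ has scale $k^-=k-\lfloor k/400\rfloor$. Its edge carries the identity and has probability $1-C_1p$.
\item Children $\nu_1,\dots,\nu_{C_1}$ have scale $(3C_1+2)k$. The edge to $\nu_i$ is called \emph{active}. It has probability $p$ and cost $C_1k$. It carries the unitary $R_i$ for the scale $k^-$, or the identity if $k^->N$.
\end{itemize}
Each leaf defines a unitary by applying those on its path in order. Repeating leaves in proportion to their probabilities gives a list of size $p^{-t_*}=\poly(n)$.

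For small $p$, the expected scale after a step from scale $k$ is at most
\[
\big(1-\tfrac1{800}+pC_1(3C_1+2)\big)k\le0.999\,k.
\]
By Markov's inequality, the random path finishes with probability at least $1/2$. The expected total cost below a node of scale $k'$ is at most $1000pC_1^2k'$. Write $s_\nu=\lfloor k^-/160\rfloor$, so that $s_\nu\ge k/400$. Call an active edge from $\nu$ \emph{protected} on a path if the later edges of that path have total cost at most $s_\nu$. We choose $p$ so that $1000pC_1^2(3C_1+2)\le1/800$. Then, conditionally on being taken, each active edge is protected with probability at least $1/2$.

\emph{The sets.} Fix the sets $T_V$. Working from the leaves to the root, we give each node $\nu$ of scale $k$ a set $S_\nu$ of density at most $\min\{\tau,Q^{-k}\}$, and a set $Z_\nu$ of density at most $\tau$. At a leaf with unitary $V$, put $Z_\nu=T_V$. Put $S_\nu=T_V$ if the leaf is finished, and $S_\nu=\emptyset$ otherwise.

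At an internal node, put $Z_\nu=S_{\nu^-}$, and partition this set by Proposition~\ref{prop:single} at scale $k^-$. If $k^->N$, the set and all its pieces are empty. For the $i$-th piece, consider the nodes $\mu$ at or below $\nu_i$ that are reached from $\nu_i$ at cost at most $s_\nu$. Let $G_\mu$ be the product of the unitaries from $\nu_i$ to $\mu$. It has width at most $s_\nu$. Give the pair $(G_\mu,Z_\mu)$ probability $\Pr[\mu\,|\,\nu_i]/t_*$, and give any remaining probability to $(\id,\emptyset)$. Let $X^{(i)}$ be the resulting exceptional set, and put $B_{\nu,i}=S^{(i)}\setminus X^{(i)}$ and $B_\nu=\bigcup_iB_{\nu,i}$. For $\phi$ supported on $B_{\nu,i}$, Eq.~\eqref{eq:single} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:leak}
\sum_\mu\Pr[\mu\,|\,\nu_i]\,\|\Pi_{Z_\mu}G_\mu R_i\phi\|\le6\,t_*\tau^{1/4}\|\phi\| .
\end{equation}

Let $S_\nu$ consist of all the $X^{(i)}$, together with all $x$ such that $\Pi_{S_{\nu_i}}R_i\ket x\ne0$ for some $i$. Each $R_i$ has at most $Q^{3C_1k}$ displacements, and $k^-+2s_\nu\ge k+1$. So $S_\nu$ has density at most $C_1(Q^{-k-1}+Q^{-2k})\le Q^{-k}$, as required. In particular, the set at the root is empty.

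\emph{First bound.} Fix a unit vector $\psi$. Along the random path, let $\nu(t)$ be the node at depth $t$, let $V_t$ be the unitary applied so far, and let $V$ be the final unitary. Put $P=V^\dagger\bar\Pi_{T_V}V$, and define
\begin{equation}
\Sigma=\E\sum_t\|\Pi_{B_{\nu(t)}}V_t\psi\|^2,
\end{equation}
where the sum is over the internal nodes of the path. The quantity $\|\Pi_{S_{\nu(t)}}V_t\psi\|^2$ starts at zero. It cannot increase along an active edge, because $\Pi_{S_{\nu_i}}R_i=\Pi_{S_{\nu_i}}R_i\Pi_{S_\nu}$. Along the other edge it increases by at most $\|\Pi_{B_\nu}V_t\psi\|^2$, because $S_{\nu^-}\subseteq S_\nu\cup B_\nu$. At a finished leaf it equals $1-\|P\psi\|^2$. Hence
\begin{equation}\label{eq:first}
\E\|P\psi\|^2\ge\tfrac12-\Sigma .
\end{equation}

\emph{Second bound.} Let $\mc J$ be the set of times $t$ at which the path leaves $\nu(t)$ by a protected active edge, and let $i(t)$ be the index of that edge. For $t\in\mc J$, put
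\[
\phi_t=V_t^\dagger\Pi_{B_{\nu(t),i(t)}}V_t\psi ,\qquad
e_{t,t'}=\|\Pi_{Z_{\nu(t')}}V_{t'}\phi_t\|\quad(t'>t),
\]
where $t'$ may be the depth of the leaf. We have $\braket{\psi|\phi_t}=\|\phi_t\|^2$. The sets $B_{\nu,i}$ partition $B_\nu$, so $\E\sum_{t\in\mc J}\|\phi_t\|^2\ge p\Sigma/2$.

For $t<t'$ in $\mc J$ we have $|\braket{\phi_t|\phi_{t'}}|\le e_{t,t'}$, since $B_{\nu(t')}\subseteq Z_{\nu(t')}$. When $t'$ is the depth of the leaf, $e_{t,t'}=\|(\id-P)\phi_t\|$. With $\Phi=\sum_{t\in\mc J}\phi_t$, this gives
\[
\|P\psi\|^2\ge2\,\mathrm{Re}\braket{P\psi|\Phi}-\|\Phi\|^2
\ge\sum_{t\in\mc J}\|\phi_t\|^2-2\sum_{t\in\mc J}\sum_{t'>t}e_{t,t'} .
\]
Every node that follows a protected edge occurs in the sum in Eq.~\eqref{eq:leak} for that edge. Taking expectations,
\begin{equation}\label{eq:second}
\E\|P\psi\|^2\ge\tfrac p2\Sigma-12\,t_*^2\tau^{1/4}.
\end{equation}
The last term tends to zero as $n$ grows. Use Eq.~\eqref{eq:first} if $\Sigma\le1/4$, and Eq.~\eqref{eq:second} otherwise. For large $n$ this gives $\E\|P\psi\|^2\ge p/16=:\gamma_0$.
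\end{proof}

The density $\tau$ is inverse polynomial in $n$. One further Clifford stage, with polynomially many choices, raises it to $1/32$. This stage and the ancilla-free implementation are given in Appendix~\ref{app:UR}, which completes the proof of Theorem~\ref{th:UR}.

\section{Conclusion and outlook}

Polynomially many fixed circuits suffice for shadow estimation of all states and all observables of bounded Frobenius norm, at any inverse-polynomial bias. The variance then depends only on the total number of shots, so these circuits can be reused indefinitely.

Several questions remain. First, the dependence of $M$ on the bias lies between $\epsilon^{-2}$ and $\epsilon^{-4}$, and our exponent of $n$ is very large. Second, we do not know whether the list can consist of Clifford circuits only, or of shallow circuits. Third, it would be useful to find a list for which the estimator of a stabilizer or matrix product state fidelity can be evaluated in polynomial time.

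\appendix

\section{Standard tools}\label{app:tools}

Fields of characteristic two can be constructed deterministically in polynomial time \cite{Shoup}. All identifications of registers with fields are $\F_2$-linear. On such a field $\F_q$, write $\chi(x)=(-1)^{\mathrm{Tr}\,x}$, so that $\chi(x^2)=\chi(x)$. The Fourier transform has entries $q^{-1/2}\chi(xy)$. We use the following facts.

\begin{itemize}
\item[(T1)] If $\mc A$ is $\lambda$-biased and $f$ takes values in a Hilbert space, Parseval's identity gives
\[
\E_x\|\E_{a\in\mc A}f(x+a)-\E f\|^2\le\lambda^2\,\E_x\|f(x)\|^2.
\]
\item[(T2)] \emph{Weil's bounds} \cite[Ch.~5]{LN}. If $P\in\F_q[x]$ has odd degree $m$, then $|\sum_x\chi(P(x))|\le(m-1)\sqrt q$. Let $\omega$ be a multiplicative character of order three, with $\omega(0)=0$. If $P$ is monic, is not a cube and has $m$ distinct roots, then $|\sum_x\omega(P(x))|\le(m-1)\sqrt q$. The Gauss sum $\mathfrak g=\sum_x\omega(x)\chi(x)$ has modulus $\sqrt q$.
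\item[(T3)] \emph{The incidence theorem} of Bourgain, Katz and Tao \cite{BKT}, in the form stated in Ref.~\cite{Zuck}. There is an absolute constant $0<\kappa<1/2$ such that the following holds when $q=2^b$ with $b$ prime. If $m\le q^{1.9}$, then any $m$ points and $m$ lines in $\F_q^2$ have $\mc O(m^{3/2-\kappa})$ incidences.
\item[(T4)] On $b$ qubits there are $2^b+1$ Clifford circuits $W$, constructible in time $2^{\mc O(b)}$, that define mutually unbiased bases \cite{BB}. They form a 2-design \cite{KR}, so $\sum_{W,y}|\braket{y|W|\psi}|^4=2$ for unit $\psi$. If sets $T_W$ have average density at most $\mu$, the Cauchy--Schwarz inequality then gives $\E_WW^\dagger\Pi_{T_W}W\preceq\sqrt{2\mu}\,\id$.
\end{itemize}

\section{Proof of Lemma \ref{le:sample}}\label{app:sample}

Let $P$ project onto the right singular vectors of $Y$ with singular value greater than $\eta$, and put $Y'=YP$. Then $\|Y-Y'\|_\infty\le\eta$. Since $Y'Y'^\dagger\preceq YY^\dagger$ and $Y'^\dagger Y'\preceq Y^\dagger Y$, the rows and columns of $Y'$ have norm at most $d^{-1/2}$. Put $u_x=\sqrt d\,Y^\dagger\ket x$ and $v_y=\sqrt d\,P\ket y$. Using $P\preceq Y^\dagger Y/\eta^2$, we have
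\[
d\,Y'_{xy}=\braket{u_x|v_y},\qquad\|u_x\|\le1,\qquad\|v_y\|\le1/\eta .
\]

Consider $w_x=\E_a|d\,Y'_{x,x+a}|^2$. As $\E_y|d\,Y'_{xy}|^2\le1$,
\[
w_x\le1+\|\E_av_{x+a}v_{x+a}^\dagger-\E_yv_yv_y^\dagger\|_2 .
\]
By (T1), the last term has mean square at most $\lambda^2\eta^{-4}$. The rows with $w_x>2$ therefore have density at most $\lambda^2\eta^{-4}$, and total Frobenius norm at most $\lambda\eta^{-2}$. The same argument for $Y^\dagger$ bounds the columns with $\E_a|d\,Y'_{y+a,y}|^2>2$.

Let $Z$ be $Y'$ with these rows and columns set to zero. Put $\Delta=Y'-Z$ and $z_{a,x}=d\,Z_{x,x+a}$. The bound on $\Delta$ follows. So do the two second-moment bounds, because $Z_aZ_a^\dagger$ and $Z_a^\dagger Z_a$ are diagonal.

After setting the corresponding $u_x$ and $v_y$ to zero, we have $d\,Z_{xy}=\braket{u_x|v_y}$. For unit vectors $\phi,\psi$,
\[
\braket{\phi|\E_aZ_a-Z|\psi}=\sum_x\big\langle\phi_xu_x\,\big|\,\E_a\psi_{x+a}v_{x+a}-\E_y\psi_yv_y\big\rangle .
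\]
By the Cauchy--Schwarz inequality and (T1), this is at most $\lambda/\eta$ in modulus. Since $Y-\Delta-\E_aZ_a=(Y-Y')+(Z-\E_aZ_a)$, the lemma follows. \qed

\section{Proofs for a single scale}\label{app:single}

\subsection{Proof of Lemma \ref{le:split}}

We use the following observation about two partitions of a set $S$. Call a nonempty subset \emph{$h$-heavy} if it has more than $h$ points in every block that it meets, in both partitions. If $S$ has no $h$-heavy subset, then $S=S_0\sqcup S_1$, where $S_j$ has at most $h$ points in each block of partition $j$. To see this, repeatedly find a block with between $1$ and $h$ remaining points, and move these points to the corresponding $S_j$. No block is used twice.

\emph{Step 1: an expander.} Let $S$ have density at most $Q^{-k}$. Put $m=\lfloor k/2\rfloor$ and $B=Q^{2m}$. Write a point as $(e,v)$, where $e$ consists of the first $2m$ symbols. Let $n_v$ be the number of values of $v$, so that $|S|\le n_v$. Partition $S$ once by $v$, and once by $v+g_m(e)$, with $g_m$ restricted to the positions of $v$.

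An $h$-heavy subset $S'$ meets at most $|S'|/h$ blocks of each partition. By (G1) and (T1),
\[
|S'|\le B\Big[\frac{|S'|^2}{h^2n_v}+\Big(\frac NQ\Big)^m\frac{|S'|}h\Big],
\qquad\text{and hence}\qquad
1\le\frac B{h^2}+\frac{(NQ)^m}h .
\]
This is impossible for $h=B^{0.55}$, as $Q^{0.1}\ge2N$. So $S$ splits into two pieces. They become $B^{0.55}$-light on the register $e$ under the identity and under $(e,v)\mapsto(e,v+g_m(e))$, respectively.

\emph{Step 2: incidences.} Suppose a set is $2^{\sigma b}$-light on a register of $b$ bits, where $1/1280\le\sigma\le0.55$ and $b$ is large. Let $b'$ be the largest prime at most $b/3$, and put $q=2^{b'}$. By the prime number theorem, $b'=(1/3-o(1))b$. Choose three disjoint subregisters $(x,y,z)\in\F_q^3$, and fix all other bits. At most $2^{\sigma b}\le q^{1.9}$ points remain.

Partition these points once by $(x,z)$, and once by $(y,z+xy)$. A triple is then an incidence between the point $(x,z)$ and the line of slope $y$ and intercept $z+xy$. For $h\ge1$, (T3) shows that an $h$-heavy subset satisfies $|S'|=\mc O((|S'|/h)^{3/2-\kappa})$. This forces $h=\mc O(2^{\theta\sigma b})$, where $\theta=(1-2\kappa)/(3-2\kappa)<1/3$.

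The set therefore splits into two pieces. Apply the identity to one and $(x,y,z)\mapsto(y,x,z+xy)$ to the other. Both become $2^{\sigma'b'}$-light on the middle subregister, where $\sigma'=(3\theta+o(1))\sigma$.

Since $3\theta<1$, a constant number of repetitions after Step 1 reduces the exponent to at most $1/1280$. The final register has at least $ck\ell$ bits, for an absolute $c>0$. Move it to the front by permuting bits within the first $k$ symbols. Shorten it to a whole number $f$ of symbols, which keeps at least half its bits if $k\ge1/c$. Lightness passes to subregisters. We thus have $\mc O(1)$ pieces that are $Q^{f/640}$-light on the first $f$ symbols, where $ck/2\le f\le k$.

\emph{Step 3: enlarging the register.} Suppose a piece is $Q^{f/640}$-light on the first $f$ symbols. Its projection to the other positions has density at most $Q^{-(k-f)}$. If $k-f>k/640$, apply Steps 1 and 2 to this projection, with $k-f$ in place of $k$. This is allowed if $k_0$ is large enough. It gives $f'\ge c(k-f)/2$ further symbols. The two lightness bounds multiply, so each new piece is $Q^{(f+f')/640}$-light on the first $f+f'\le k$ symbols.

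After $\mc O(1)$ rounds, $k-f\le k/640$. Each piece is then light on the first $k$ symbols with bound $Q^{f/640}Q^{k-f}\le Q^{k/320}$.

The permutations are indexed by $\mc O(1)$ binary choices, and do not depend on $S$. They are controlled by the first $k$ symbols, and add $\mc O(k)$ geometric progressions to the others. Their width is therefore $\mc O(k)$. \qed

\subsection{Proof of Lemma \ref{le:flat}}

The \emph{label} of a point is its content outside $A$. A \emph{fiber} is the set of points with a given label. The register $A$ has $k-s\ge159s$ symbols. We construct $R=F\Theta$.

\emph{The unitary $F$.} Identify $A$ with $\F_q$, where $q=Q^{k-s}$. As $q$ is a power of $4$, there is a character $\omega$ of order three. Let $F$ act on $A$ by multiplying the Fourier coefficient at $\xi\ne0$ by $\omega(\xi)$, and fixing the coefficient at $0$. Such transforms appear in hidden-shift algorithms \cite{vDHI}. The unitary $F$ is a linear combination of translations of $A$, and
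\[
(Ff)(y)=\frac1q\sum_xf(x)\big(\mathfrak g\,\bar\omega(x+y)+1\big).
\]

Let $f$ be a unit vector supported on at most $q^{1/4}$ points, so that $\sum_x|f(x)|\le q^{1/8}$. The polynomial $(y+x_1)(y+x_2)(y+x_3)^2(y+x_4)^2$ is a cube only if $\{x_1,x_2\}=\{x_3,x_4\}$ as multisets. Thus (T2) gives
\[
\E_y\Big|\sum_xf(x)\bar\omega(x+y)\Big|^4\le2+3q^{-1/2}\Big(\sum_x|f(x)|\Big)^4\le5 .
\]
It follows that $(\E_y|\sqrt q\,(Ff)(y)|^4)^{1/4}\le5^{1/4}+1\le3$. By the Cauchy--Schwarz inequality, every set $T\subseteq\F_q$ of density $\mu$ satisfies
\begin{equation}\label{eq:F}
\|\Pi_TFf\|^2\le9\sqrt\mu .
\end{equation}

\emph{The unitary $\Theta$.} Choose disjoint subregisters $A_0,A_1\subset A$ with $26s$ and $8s$ symbols. Identify $A_0$ with the field $\mathbb K$ of size $Q^{26s}$. Write a point as $(x,z)$, where $x\in\mathbb K$ and $z$ consists of all the other symbols.

Let $E$ be the following unitary on $z$. It applies Hadamard gates to $A_1$, and then adds $g_{4s}(e)$ to the label, where $e$ is the new content of $A_1$. Each column of $E$ has $Q^{8s}$ nonzero entries of equal modulus, one for each $e$.

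Cut the symbols of $z$ in positions at most $2k$ into elements $z_1,\dots,z_{25}\in\mathbb K$, padding with zeros. This is possible because $2k\le640s$. Define
\begin{equation}
\begin{gathered}
P_{x,z,z'}(a)=xa+\sum_{i=1}^{25}z_ia^{2i+1}+\sum_{i=1}^{25}z'_ia^{2i+51}+a^{107},\qquad
\ket{P}=\frac1{\sqrt{|\mathbb K|}}\sum_{a\in\mathbb K}\chi(P(a))\ket a,\\
\Theta\ket{x,z}=\sum_{z'}E_{z'z}\ket{P_{x,z,z'}}\ket{z'} .
\end{gathered}
\end{equation}
The map $\Theta$ is a Fourier transform on $A_0$, followed by diagonal signs, then $E$, then diagonal signs. It is therefore unitary, and $R=F\Theta$ has width at most $2k$.

For two polynomials $P,\tilde P$ of this form, and $u_0,\tilde u_0\in\mathbb K$, we claim that
\begin{equation}\label{eq:orth}
|\braket{\tilde P|\mathsf t_{\tilde u_0}\mathsf t_{u_0}|P}|\le104\,Q^{-13s}
\qquad\text{unless }(P,u_0)=(\tilde P,\tilde u_0).
\end{equation}
The inner product is $\E_a\chi(P(a+\delta)+\tilde P(a))$, where $\delta=u_0+\tilde u_0$. If $\delta=0$, the polynomial inside $\chi$ is nonzero and has odd degree at most $101$. If $\delta\ne0$, it begins with $\delta a^{106}+\delta^2a^{105}$, since $107$ and $\binom{107}2$ are odd. Replacing $\delta a^{106}$ by $\sqrt\delta\,a^{53}$ does not change $\chi$, and leaves degree $105$. In both cases (T2) gives Eq.~\eqref{eq:orth}.

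\emph{Expansion over histories.} Let $\phi$ be supported on $S$, and let $G$ have width at most $s$. Then $G$ commutes with translations of $A$, so $GR\phi=FG\Theta\phi$. Also, the entry $\braket{y+u|G|y}$ depends only on $u$ and the label of $y$. We denote it by $G(u,z')$ when $y=(a,z')$. Thus
\begin{equation}\label{eq:hist}
G\Theta\phi=\sum_{(x,z)\in S}\ \sum_{z',u}\phi(x,z)\,E_{z'z}\,G(u,z')\ \mathsf t_u\big(\ket{P_{x,z,z'}}\ket{z'}\big).
\end{equation}
Call $(x,z,z',u)$ a \emph{history} if its coefficient is nonzero. The vector belonging to a history lies in a single fiber.

At most $Q^{12s}$ histories end in a given fiber. There are at most $Q^{3s}$ choices of $u$ and $Q^{8s}$ choices of $e$, and these determine the label of $z$. There are then at most $Q^s$ choices of $(x,z)\in S$, after which $z'$ is determined. In particular, $G\Theta\phi$ has at most $Q^{12s}Q^{26s}\le q^{1/4}$ nonzero entries in each fiber, so Eq.~\eqref{eq:F} applies there.

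We next show that the vectors of two different histories in the same fiber have overlap at most $104Q^{-13s}$. By Eq.~\eqref{eq:orth}, we may assume that their polynomials agree, and that $u$ and $\tilde u$ agree on $A_0$. Then $x=\tilde x$, and both $z+\tilde z$ and $z'+\tilde z'$ vanish at positions at most $2k$.

The final labels agree. So, at positions greater than $k$, the difference $z'+\tilde z'$ equals $u+\tilde u$, which is a sum of $2s$ progressions. At those positions, $z+\tilde z$ is then a sum of $10s\le k$ progressions. Either $N\le2k$, or both sums vanish at $k$ consecutive positions and (G2) applies. In both cases $z=\tilde z$ and $z'=\tilde z'$. The histories are different, so $u$ and $\tilde u$ differ outside $A_0$, and the two vectors are orthogonal.

The Gram matrix of the histories in a fiber therefore has norm at most $1+104Q^{-s}\le2$. The squared norm of $G\Theta\phi$ in that fiber is at most twice the sum of the squared moduli of its coefficients in Eq.~\eqref{eq:hist}.

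\emph{The classical walk.} Let $\mu_T(w)$ be the density of $T$ within the fiber of label $w$. For a point $y$ of label $w$, define
\[
f_{G,T}(w)=\sum_{y'}|\braket{y'|G|y}|^2\sqrt{\mu_T(\text{label of }y')}.
\]
This does not depend on the choice of $y$. Let $\phi_w$ be the part of $\phi$ with label $w$. Equation~\eqref{eq:F} and the Gram matrix bound give
\begin{equation}
\|\Pi_TGR\phi\|^2\le18\sum_w\|\phi_w\|^2\ \E_ef_{G,T}\big(w+g_{4s}(e)\big).
\end{equation}
The matrix $|\braket{y'|G|y}|^2$ is doubly stochastic, so $\E_wf_{G,T}(w)^2\le\tau$. The average $f=\E_{(G,T)}f_{G,T}$ satisfies the same bound. By (G1) and (T1), the function $w\mapsto\E_ef(w+g_{4s}(e))$ has mean at most $\sqrt\tau$ and variance at most $(N/Q)^{8s}\tau\le Q^{-4s}\tau$. It exceeds $2\sqrt\tau$ on at most a fraction $Q^{-4s}$ of the labels.

Remove the points of $S$ with these labels. They have density at most $Q^{-4s}Q^s/q=Q^{-k-2s}$, and they do not depend on $\phi$. For $\phi$ supported on the remainder, we obtain $\E\|\Pi_TGR\phi\|^2\le36\sqrt\tau\|\phi\|^2$. \qed

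\section{Proof of Theorem \ref{th:UR}}\label{app:UR}

For bounded $n$, the bases of (T4) give Eq.~\eqref{eq:UR} with $\gamma=3/4$. We now take $n$ large.

\subsection{Implementation without ancillas}

The unitaries of Proposition~\ref{prop:single} are built from bit permutations, Fourier transforms, updates $x_j\mapsto x_j+f$, and diagonal phases $(-1)^f$ and $e^{2\pi if/3}$. Here $f$ is a Boolean function, which in an update does not involve $x_j$. The first two types need only Hadamard and CNOT gates.

Each $f$ is computed by a constant number of stages, consisting of linear maps and products of $\mc O(n)$ field elements. This includes the character $\omega(\xi)$. It is determined by $\xi^{(q-1)/3}=\xi\,\xi^4\xi^{16}\cdots\in\F_4$, and every factor is $\F_2$-linear in $\xi$. Such products have explicit Boolean circuits of depth $\mc O(\log n)$. To obtain them, encode the polynomials as integers with widely spaced coefficients, multiply them by the logarithmic-depth circuits of Ref.~\cite{BCH}, and reduce modulo $2$ and the defining polynomial.

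Ben-Or and Cleve \cite{BC} turn a formula of depth $m$ for $f$ into $\mc O(4^m)$ updates of three registers, with net effect $(r_1,r_2,r_3)\mapsto(r_1+fr_2,r_2,r_3)$. Over $\F_2$ these updates are CNOT and Toffoli gates. Running the program twice, with $r_2$ flipped after each run, adds $f$ to $r_1$ and restores the other two bits. This implements $\sigma_x^f$ with two borrowed qubits in an arbitrary state.

On a third borrowed qubit, $\sigma_x^f\sigma_z\sigma_x^f\sigma_z=(-1)^f\id$. With $\Lambda=\mathrm{diag}(1,e^{2\pi i/3})$, we also have
\[
\sigma_x^f\Lambda\sigma_x^f\Lambda^\dagger=\mathrm{diag}(e^{2\pi if/3},e^{-2\pi if/3}).
\]
All other factors are real. The circuit therefore applies the desired unitary $V$ or its complex conjugate, according to the value of the third borrowed qubit.

We borrow three of the $n-N\ell\le\ell+2$ qubits not used in Section~\ref{sec:single}. Proposition~\ref{prop:all} holds equally for the conjugate list. Put $\tau'=\tau/(4Q)$. A set of density at most $\tau'$ has density at most $\tau$ for each fixed value of the unused qubits. The resulting $n$-qubit circuits thus satisfy
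\begin{equation}\label{eq:weak}
\E_VV^\dagger\bar\Pi_{S_V}V\succeq\gamma_0\id
\end{equation}
for all sets $S_V$ of density at most $\tau'$.

\subsection{The last Clifford stage}

Choose $b=\mc O(\log n)$ with $2^b\ge16n/\tau'$. Write a point as $(a,v)$, with $a\in\F_{2^b}$. For $y\in\F_{2^b}$, let
\[
\pi_y(a,v)=\big(a,\ v+(ay,ay^2,\dots)\big),
\]
where the sequence is truncated to $n-b$ bits. This is a CNOT circuit. Consider the $\poly(n)$ circuits $W'=(W\otimes\id)\pi_y$, with $W$ from (T4), and sets $T_{W'}$ of density at most $1/32$.

For each $y$, partition the input points into blocks by the second component of $\pi_y$. Call a block bad if the density of $T_{W'}$ in its image, averaged over $W$, exceeds $1/8$. The union $B_y$ of the bad blocks has density at most $1/4$. Applying (T4) to the other blocks gives
\begin{equation}\label{eq:blocks}
\E_WW'^\dagger\bar\Pi_{T_{W'}}W'\succeq\tfrac12\bar\Pi_{B_y}.
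\end{equation}

Let $\mathsf E_y$ average a function over these blocks, which are the cosets of $\{(a,ay,ay^2,\dots)\}_a$. It is an orthogonal projector for the normalized inner product. The eigenvalue of $\E_y\mathsf E_y$ on a nontrivial character is the fraction of $y$ at which a nonzero polynomial of degree at most $n$ vanishes. This is at most $n2^{-b}$. Put $f=\E_y1_{B_y}$. For every function $u$ of mean zero and norm one,
\[
|\braket{f|u}|=|\E_y\braket{1_{B_y}|\mathsf E_yu}|\le\big(\E_y\|\mathsf E_yu\|^2\big)^{1/2}\le\sqrt{n2^{-b}} .
\]
So $f$ has mean at most $1/4$ and variance at most $n2^{-b}$. The set $S=\{f>1/2\}$ has density at most $16n2^{-b}\le\tau'$. Averaging Eq.~\eqref{eq:blocks} over $y$ gives $\E_{W'}W'^\dagger\bar\Pi_{T_{W'}}W'\succeq\bar\Pi_S/4$.

Let $\mc V$ consist of all products $W'V$. Apply this bound for each $V$, and then Eq.~\eqref{eq:weak}. This proves Eq.~\eqref{eq:UR} with $\gamma=\gamma_0/4$. All gates come from a fixed finite set and act on at most three qubits. The control in Eq.~\eqref{eq:circuits} adds one more qubit. \qed

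\section{Statistical analysis and the lower bound}\label{app:stat}

\subsection{Proof of Corollary \ref{co:var}}

The mean of $\hat O$ is $\tr(O)/D+\tr(\rho\,\E_jH_j)$. The shots are independent, and their second moments sum to $K\sum_j\tr(\rho H_j^2)\le MKC\|O_0\|_2^2$. This gives Eq.~\eqref{eq:var}.

If $\|O_0\|_2\le1$, each shot differs from its mean by at most $2C/\epsilon$. For $0<\xi\le\epsilon$, Bernstein's inequality gives
\begin{equation}\label{eq:bern}
\Pr\big[|\hat O-\E\hat O|>\xi\big]\le2\exp\Big(-\frac{MK\xi^2}{2C+4C\xi/(3\epsilon)}\Big)\le2e^{-MK\xi^2/(4C)} .
\end{equation}
Take $\xi=\epsilon$ and a union bound. For uniformly chosen indices, the mean and the bounds on the second moment and the range are the same. \qed

\subsection{Proof of Proposition \ref{prop:lower}}

Let $X\ne0$ be Hermitian, and suppose that every $U_jXU_j^\dagger$ has zero diagonal. Then $\tr X=0$. Taking $O=X$ in Definition~\ref{def:list}, we have $\tr(XH_j)=0$, so
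\[
\|X\|_2^2\le\epsilon\|X\|_2\|X\|_1\le\epsilon\sqrt{\mathrm{rank}\,X}\,\|X\|_2^2 .
\]
Thus $\mathrm{rank}\,X\ge\epsilon^{-2}$. If $r\le D$ and $2r<\epsilon^{-2}$, the $MD$ diagonal entries therefore determine every Hermitian matrix of rank $r$. These matrices form a manifold of dimension $r(2D-r)\ge rD$. By invariance of domain, $MD\ge rD$. \qed

\subsection{Proof of Corollary \ref{co:tomo}}

The traceless Hermitian matrices of rank at most $2r$ and unit Frobenius norm have a $\frac12$-net $\mc N$ of size $e^{\mc O(rD)}$, by the covering bound for low-rank matrices \cite{CP}. For $O\in\mc N$, write $\bar H^O=\E_jH_j$. Let $\hat\rho$ minimize $\max_{O\in\mc N}|\hat O-\tr(\sigma\bar H^O)|$ over states $\sigma$ of rank at most $r$.

Put $\xi=\zeta/(12\sqrt r)\le\epsilon$. By Eq.~\eqref{eq:bern}, $\mc O(rD/\xi^2)$ shots ensure that this maximum is at most $\xi$ at $\sigma=\rho$, with probability at least $0.99$. Rounding up to a multiple of $M=\mc O(r^2D)$ does not change the order.

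On this event, $X=\rho-\hat\rho$ satisfies $|\tr(X\bar H^O)|\le2\xi$ for all $O\in\mc N$. Choose $O\in\mc N$ with $\tr(OX)\ge\|X\|_2/2$. Then
\[
\tfrac12\|X\|_2\le2\xi+\epsilon\|X\|_1\le2\xi+\epsilon\sqrt{2r}\,\|X\|_2\le2\xi+\tfrac14\|X\|_2 .
\]
Hence $\|X\|_1\le8\sqrt{2r}\,\xi\le\zeta$. \qed

\end{document}
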